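\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\av}{av}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the isotropic representation of anisotropic media\\ in the planar Helmholtz equation at two frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the scattering data of an anisotropic medium for the planar equation $\nabla\cdot a\nabla u+\omega^2nu=0$ can be produced exactly by an isotropic medium. With smooth compactly supported contrasts this is in general impossible. We prove that rapidly decreasing contrasts suffice. Given a smooth anisotropic medium with compactly supported contrasts and any two frequencies, there is a smooth, uniformly positive isotropic medium with Schwartz-class contrasts that has the same far-field patterns at both frequencies, for all incident and observation directions. No smallness or symmetry is assumed. In any given disc, the two isotropic coefficients can be prescribed as arbitrary smooth positive functions. The result extends to bounded measurable media, with fixed bounds and support, that are close in $L^1$ to a smooth medium. In that neighborhood the data at the two frequencies may even come from different media.
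\end{abstract}

\section{Introduction}

A plane wave $u^i(x)=e^{i\omega x\cdot\zeta}$ with frequency $\omega>0$ and direction $\zeta\in\mathbb S$ that meets a planar inhomogeneity generates a total field $u=u^i+u^s$ governed by
\begin{equation}\label{eqn:prob}
\nabla\cdot a\nabla u+\omega^2nu=0\ \text{ in }\mathbb R^2,\qquad
\lim_{|x|\to\infty}|x|^{\frac12}\big(\partial_{|x|}u^s-i\omega u^s\big)=0 .
\end{equation}
A \emph{medium} is a pair $(a,n)$ of a real symmetric matrix function and a real function, both measurable, bounded and uniformly positive. Its \emph{contrasts} are $a-I$ and $n-1$, and it is \emph{isotropic} if $a$ is scalar. We consider media with compactly supported contrasts, and isotropic media with contrasts in the Schwartz class, which we call \emph{Schwartz media}. For the latter, $\sqrt a\,u$ solves a Schr\"odinger equation with a real Schwartz potential. In both cases \eqref{eqn:prob} is uniquely solvable and
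\[
u^s(x)=|x|^{-\frac12}e^{i\omega|x|}\Lambda^\omega(\hat x,\zeta)+O(|x|^{-\frac32}),\qquad \hat x=x/|x| .
\]
The far-field pattern $\Lambda^\omega$ on $\mathbb S\times\mathbb S$ is the \emph{scattering data} at frequency $\omega$.

\begin{definition}[Isotropic representation]
{\em Fix $0<\omega_1<\omega_2$. An isotropic representation of a medium is an isotropic medium with the same scattering data at $\omega_1$ and at $\omega_2$.}
\end{definition}

Two frequencies determine a smooth isotropic medium with compactly supported contrasts; see \cite{Gylys,Bukhgeim}. An anisotropic medium is determined at best up to the pushforwards
\[
\Phi_*a=\frac{D\Phi\,a\,D\Phi^T}{\det D\Phi}\circ\Phi^{-1},\qquad \Phi_*n=\frac{n}{\det D\Phi}\circ\Phi^{-1}
\]
by diffeomorphisms that equal the identity outside a ball. Zhou \cite{Zhou} trains neural networks to recover two scalar coefficients from two frequencies and then applies them to anisotropic data. The output is interpreted as the isotropic representation, whose existence and uniqueness are attributed there to isothermal coordinates. In several of the experiments a misfit remains, mainly in the forward direction.

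Isothermal coordinates do not settle the existence question. The isothermal map $F$ is conformal outside the scatterer, but it is usually not the identity there \cite{Sylvester,ALP}. Hence $F_*n-1$ has a tail of order $|x|^{-2}$. Within the class of smooth compactly supported contrasts the defect cannot be repaired: for example, $a=\operatorname{diag}(1+\gamma,1)$ with $0\le\gamma\in C_c^\infty$, $\gamma\not\equiv0$, has no such representation, even at one frequency (Proposition \ref{prop:compact}).

Our main result, Theorem \ref{thm:main}, shows that the obstruction disappears in the Schwartz class:
\begin{quote}
\emph{Every smooth medium with compactly supported contrasts has an isotropic representation by a Schwartz medium. The representation can be required to agree, in any given disc, with any given smooth positive scalar coefficients.}
\end{quote}
The theorem also covers bounded measurable media, with fixed bounds and support, that are $L^1$-close to a smooth one. These form an open dense set among such media. The representation is therefore far from unique: if only rapid decay is known, two-frequency data place no restriction on the medium in any fixed disc. With the homogeneous medium as the target, the theorem gives an exact, nonsingular, isotropic cloak at two frequencies. In that case the decay cannot be improved to exponential decay (Remark \ref{rem:exp}).

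The closest earlier work concerns the Schr\"odinger equation at one energy. Newton \cite{Newton} and Sabatier \cite{Sabatier} found slowly decaying transparent potentials. In the plane, small scattering amplitudes were characterized by inverse scattering methods, with potentials that in general decay slowly; see \cite{Novikov} and the account in \cite{GN}. Grinevich and Novikov \cite{GN} showed that Schwartz decay imposes infinitely many nonlinear relations on the generalized scattering data, and they constructed radial Schwartz potentials with zero amplitude. To our knowledge, these relations have not been solved for a general nonzero amplitude. Anisotropic media can be approximated by isotropic ones through homogenization \cite{MS}. This leads to approximate isotropic cloaks \cite{GKLU,GL}, but not to equality of the data. Exact invisibility on a frequency band is known for media with gain and loss \cite{LM}; all coefficients here are real.

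The proof is an iteration that pushes the error to infinity. If $A$ is small and has a compactly supported kernel, then $P$ and $(1+A)^TP(1+A)$ have the same solutions outside a ball. At the linear level, every small nonlocal error can be traded in this way for a potential and a slowly varying error in a distant annulus. This is related to Manakov's triples \cite{Manakov} and to the $\bar\partial$ method of \cite{Novikov}. The slowly varying error is then produced by the quadratic effect of oscillating potentials, in the spirit of Nash \cite{Nash}. The requirement $a\to1$ imposes a sign condition on this quadratic effect, which we meet by placing a small resonator in the medium. A fixed point argument finally makes the isotropic approximation of \cite{MS,GKLU} exact.

Section \ref{sec:lin} studies the linearized problem, and Section \ref{sec:iter} constructs the rapidly decreasing correction. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:compact} treats faster decay, and Appendix \ref{app} collects auxiliary estimates.

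\section{Properties of the linearized problem}\label{sec:lin}

Let $B_R=\{|x|<R\}$, $\langle p\rangle=(1+|p|^2)^{1/2}$ and $T_\kappa=\{\xi\in\mathbb C^2:|\Im\xi|<\kappa\}$. The dot product is bilinear. We describe an operator $X$ by its symbol $\hat X(p,\xi)$:
\[
\widehat{Xf}(\eta)=(2\pi)^{-2}\int\hat X\big(\eta-\eta',\tfrac{\eta+\eta'}2\big)\hat f(\eta')\,{\rm d}\eta' .
\]
If $\hat X$ is the Fourier transform in $x$ of $z(x,\xi)$, we write $X=\Op z$ and call $z$ the Weyl symbol. A function is identified with the operator of multiplication by it. The transpose $X^T$ has symbol $\hat X(p,-\xi)$. We call $X$ symmetric if $X^T=X$, and real if it commutes with complex conjugation. Products are given by
\begin{equation}\label{eqn:prod}
\widehat{XY}(p,\xi)=(2\pi)^{-2}\int\hat X\big(q,\xi+\tfrac{p-q}2\big)\hat Y\big(p-q,\xi-\tfrac q2\big)\,{\rm d}q .
\end{equation}
For $1\le\kappa\le2$ and symbols that are holomorphic in $\xi\in T_\kappa$, put
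\[
\|X\|_\kappa=\sup_{\mathbb R^2\times T_\kappa}\langle p\rangle^3|\hat X|,\qquad
\|X\|'_\kappa=\sup_{\mathbb R^2\times T_\kappa}\langle p\rangle^3(1+|p|^2+|\xi|^2)|\hat X| .
\]
For perturbations of the background, with symbols holomorphic in $T_2$, we use
\[
[U]=\|m_U\|_{L^1}+\|m_U\|_{L^4},\qquad m_U(p)=\langle p\rangle^5\sup_{\xi\in T_2}\langle\xi\rangle^{-2}|\hat U(p,\xi)| .
\]
Let $H=-\Delta-E$ with $0<E\le1$. Formula \eqref{eqn:prod} and Peetre's inequality give
\begin{equation}\label{eqn:alg}
\|XY\|_\kappa\le C\|X\|_\kappa\|Y\|_\kappa,\qquad \|(H+U)A\|_\kappa\le C(1+[U])\|A\|'_\kappa .
\end{equation}
They also show that multiplication on either side by $\chi(x/R)$, $\chi\in C_c^\infty$, is bounded in $\|\cdot\|_\kappa$ and $\|\cdot\|'_\kappa$, uniformly in $R\ge1$. By Schur's test, $\|X\|_\kappa$ controls the norm of $X$ on $L^2$, and $\|A\|'_\kappa$ controls the norm of $A:L^2\to H^2$.

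The next lemma splits a symmetric operator into a potential and an infinitesimal conjugation. The essential point is that \eqref{eqn:lossfree} holds without shrinking the tube.

\begin{lemma}\label{lem:div}
To every symmetric $X$ with $\|X\|_\kappa<\infty$ one can associate, linearly, a function $v$ and an operator $A$ such that $X=v+HA+A^TH$. Here $\|v\|_\kappa\le\|X\|_\kappa$, $\hat v$ is supported in $|p|\le5$, and
\begin{align}
\|UA\|_\kappa&\le C[U]\,\|X\|_\kappa,\label{eqn:lossfree}\\
|\hat A(p,\xi)|&\le \frac{Cd^{-1}(1+|p|^{-1})\|X\|_\kappa}{\langle p\rangle^{3}(1+|p|^2+|\xi|^2)}\qquad\text{for }\xi\in T_{\kappa-d},\ 0<d<1.\label{eqn:Abound}
\end{align}
The constant $C$ is independent of $E$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $\|X\|_\kappa=1$. For $p\ne0$ let $\xi_1,\xi_2$ be the components of $\xi$ along $p$ and $p^\perp$. Put
\[
\sigma_p=(|p|^2/4-E)^{1/2}\quad(\Re\sigma_p\ge0),\qquad \lambda=\xi_1^2+\xi_2^2+\sigma_p^2 .
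\]
If $\hat A_e$ and $\hat A_o$ are the even and odd parts of $\hat A$ in $\xi$, then $HA+A^TH$ has symbol $2\lambda\hat A_e+2|p|\xi_1\hat A_o$. Let $f(\xi_2)$ be the restriction of $\hat X(p,\cdot)$ to $\xi_1=0$; it is even. Set $\hat v(p)=f(i\sigma_p)$ if $\Re\sigma_p<\kappa$, and $\hat v(p)=0$ otherwise. The functions
\[
b=\frac{f(\xi_2)-\hat v}{\xi_2^2+\sigma_p^2},\qquad c=\frac{\hat X-f(\xi_2)}{\xi_1}-\xi_1b
\]
are holomorphic in $T_\kappa$. The first is even, the second is odd, and $\hat X-\hat v=\lambda b+\xi_1c$. The required identity therefore holds with
\begin{equation}\label{eqn:A}
2\hat A=(\hat X-\hat v)\frac{1-e^{-\lambda}}{\lambda}+e^{-\lambda}\Big(b+\frac c{|p|}\Big).
\end{equation}

Put $d_0=|\kappa-\Re\sigma_p|$ and $d_1=\kappa-|\Im\xi_2|$. We claim that
\begin{equation}\label{eqn:b}
|b|\le C\langle p\rangle^{-3}(d_0+d_1)^{-1}.
\end{equation}
If $\Re\sigma_p\ge\kappa$, the denominator of $b$ has modulus at least $d_0+d_1$. If $\Re\sigma_p<\kappa$, the maximum principle in the strip gives $|b|\le2\langle p\rangle^{-3}/d_0$, which suffices when $d_1\le2d_0$. When $d_1>2d_0$ we have $\sigma_p>\kappa/2$, and the denominator has modulus at least $\sigma_p(d_1-d_0)\ge(d_0+d_1)/6$. This proves \eqref{eqn:b}.

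In $T_2$ we have $|e^{-\lambda}|\le Ce^{-|\xi|^2-|p|^2/4}$ and $|(1-e^{-\lambda})/\lambda|\le C(1+|p|^2+|\xi|^2)^{-1}$. Thus \eqref{eqn:Abound} follows from \eqref{eqn:b} and Cauchy's estimate for $(\hat X-f)/\xi_1$.

For \eqref{eqn:lossfree}, let $\vartheta$ be the angle between $p$ and $\Im\xi$. Then $d_1\ge\frac12\cos^2\vartheta$. We use Cauchy's estimate for $(\hat X-f)/\xi_1$ when $|\Im\xi|<\frac12$, and the trivial bound otherwise. This gives, on all of $T_\kappa$,
\[
|\hat A|\le\frac{C(1+e^{-|p|^2/8}S)}{\langle p\rangle^3(1+|p|^2+|\xi|^2)},\qquad
S=(1+|p|^{-1})\big(1+d_0^{-\frac23}|\cos\vartheta|^{-\frac23}\big)+\frac{\mathbf 1_{|\Im\xi|\ge1/2}}{|p\cdot\xi|}.
\]
For fixed $\eta\in T_\kappa$, the function $p\mapsto S(p,\eta+p/2)$ is bounded in $L^{4/3}$ of every unit square, uniformly in $\eta$. For the first term this follows in polar coordinates, since $\frac23\cdot\frac43<1$. For the second, take the $p_1$-axis along $\Im\eta$. Then $|p\cdot(\eta+p/2)|\ge C^{-1}|p_1|^{2/3}|Q|^{1/3}$, where $Q$ is a monic quadratic polynomial in $p_2$. The integral of $|Q|^{-4/9}$ over a unit interval is bounded independently of the roots of $Q$.

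Now apply \eqref{eqn:prod} to $UA$. The arguments of $\hat A$ are $(p',\eta+p'/2)$ with $p'=p-q$ and $\eta=\xi-p/2$. Peetre's inequality yields
\[
\langle p\rangle^3|\widehat{UA}(p,\xi)|\le C\int m_U(q)\big(1+e^{-|p'|^2/8}S(p',\eta+p'/2)\big){\rm d}q ,
\]
and H\"older's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:lin}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $U$ and $W$ be real and symmetric, with $[U]\le\varepsilon_0$ and $\|W\|_\kappa<\infty$, and let $P=H+U$. Then
\[
W=v+PA+A^TP
\]
with real $v$ and $A$. They satisfy the bounds of Lemma \ref{lem:div} with $2\|W\|_\kappa$ in place of $\|X\|_\kappa$, and they depend continuously on $(U,W)$.
\end{prop}

\begin{proof}
Write $A[X]$ for the operator in Lemma \ref{lem:div}. By \eqref{eqn:lossfree}, the equation $X=W-UA[X]-(UA[X])^T$ is solved by a Neumann series, with $\|X\|_\kappa\le2\|W\|_\kappa$. Apply Lemma \ref{lem:div} to $X$ and take real parts.
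\end{proof}

\section{Construction of the rapidly decreasing correction}\label{sec:iter}

Let $E_0=0<E_1<E_2\le1$ and $H_j=-\Delta-E_j$. The index $j=0$ will keep track of the Liouville transformation. Put
\[
\alpha_1=\frac{E_2}{E_2-E_1}>1,\qquad\alpha_2=1-\alpha_1 .
\]
A triple of real functions $(V_0,V_1,V_2)$ is \emph{admissible} if $V_0=\alpha_1V_1+\alpha_2V_2$. Equivalently, $V_j=V_0-E_jc$ for one function $c$. We assume that
\begin{equation}\label{eqn:Theta}
\Theta:=\sum_{j=1}^2\Big(\frac{2\alpha_j^2}{r_j^2}-\frac{\alpha_j}{\sigma r_j}\Big)>0\quad\text{for }1\le\sigma\le2,\qquad r_j=2\sqrt{\sigma^2+E_j}.
\end{equation}
If $E_2\to0$ with $E_1/E_2$ fixed, then $\Theta\to(\alpha_1^2+\alpha_2^2-1)/(2\sigma^2)>0$. So \eqref{eqn:Theta} can be arranged by a dilation.

Fix a radial $\psi=\varphi^2$ with integral one, where $0\le\varphi\in C_c^\infty$ is supported in $\frac32\le|x|\le6$ and positive on $2\le|x|\le5$. Put $\psi_R=R^{-2}\psi(x/R)$. Let $\Gamma$ be the radial solution of $-\Delta\Gamma=\psi$ in $\mathbb R^2\setminus\{0\}$ that vanishes for $|x|\ge6$. Then $\Gamma-\frac1{2\pi}\log|x|$ is constant on $B_{3/2}$. For functions we use the norm
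\[
|f|_0=\|\hat f\|_{L^\infty}+\|f\|_{L^2}\le C\|f\|_\kappa .
\]

In this section $K\ge20$ is an integer, $R$ is large, and
\begin{gather*}
\nu=\tfrac1{50},\qquad d=(\log R)^{-2},\qquad \delta=R^{-1+2\nu},\qquad N=\lceil R^{6\nu}\rceil,\\
R^{-K}\le t\le R^{-20},\qquad 1+5d\le\kappa\le2 .
\end{gather*}
We write $x\lessapprox y$ if $x\le C(\log R)^Cy$. The constant may depend on $K$, on the number of derivatives and on the fixed data, but not on $R,t,\kappa$. We write $X\approx Y$ if
\[
\|X-Y\|_{\kappa-5d}\lessapprox tR^{-6\nu},
\]
and we use the same sign for functions, with the norm $|\cdot|_0$. Terms of size $t^{3/2}R^3$ are $\approx0$. So are terms that are $O(R^{-k})$ for every $k$, because $t\ge R^{-K}$. If $z$ is supported in $B_{6R}$, then $\|\Op z\|_\kappa\le CR^2\max_{|\alpha|\le4}\sup|\partial_x^\alpha z|$.

\subsection{Oscillating potentials for slowly varying errors}

\begin{prop}\label{prop:grating}
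Let $Z_0(x)$, $Z_1(x,\xi)$ and $Z_2(x,\xi)$ be supported in $2R\le|x|\le5R$. Assume that they are holomorphic and even in $\xi\in T_{\kappa-d}$, real for real $\xi$, and satisfy
\begin{equation}\label{eqn:Z}
|\partial_x^\alpha Z_j|\lessapprox tR^{-2-2\nu}\delta^{|\alpha|}\quad\text{for all }\alpha .
\end{equation}
Let $t/2\le t_*\le t$. For large $R$ there are admissible triples $(g_j)$ and $(s_j)$, a real function $\beta$ and real operators $A_1,A_2$ such that
\begin{align}
\Op Z_j+H_jA_j+A_j^TH_j+A_j^TH_jA_j&\approx g_j+s_j,\qquad j=1,2,\label{eqn:gr1}\\
t_*\psi_R-Z_0+g_0+s_0-\Delta\beta+g_0\beta&\approx0 .\label{eqn:gr0}
\end{align}
The functions are smooth and supported in the annulus $R<|x|<8R$, and the kernels of $A_j$ are supported there in both variables. Moreover,
\[
|\partial^\alpha g_j|+|\partial^\alpha\beta|\lessapprox t^{1/2},\qquad|\partial^\alpha s_j|\lessapprox tR^{-2},\qquad\|A_j\|'_{\kappa-5d}\lessapprox t^{1/2}R^2 .
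\]
\end{prop}

\begin{proof}
\textbf{(i)} We first choose the amplitudes. Take $\sigma=\kappa-2d$ in \eqref{eqn:Theta}. For $j=1,2$ put $k_j(\vartheta)=r_j(\cos\vartheta,\sin\vartheta)$, and define $\theta_j$ by $\sqrt{E_j}\sinh\theta_j=\sigma$. Parametrize the curve $\xi\cdot\xi=E_j$ by $\xi=\sqrt{E_j}(\cos\phi,\sin\phi)$, $\phi\in\mathbb C$. Then $|\Im\xi|=\sqrt{E_j}|\sinh\Im\phi|$. For $|\Im\phi|<\theta_j$ we have the Poisson kernel
\[
\mathcal K_j(\vartheta,\xi):=\sum_\pm\frac1{r_j^2\pm2k_j(\vartheta)\cdot\xi}
=\frac{E_j^{-1}}{\cosh2\theta_j-\cos2(\phi-\vartheta)}
=\frac1{\sigma r_j}\sum_{m\in\mathbb Z}e^{-2|m|\theta_j}e^{2im(\phi-\vartheta)} .
\]
On the curve write $Z_j=\sum_mz_{jm}(x)e^{2im\phi}$, and set
\[
y_j(x,\vartheta)=\sigma r_j\sum_mz_{jm}(x)e^{2|m|\theta_j}e^{2im\vartheta}.
\]
Since $Z_j$ is holomorphic in a strip that is wider by at least $d/C$, the real functions $y_j$ and $\partial_\vartheta y_j$ satisfy \eqref{eqn:Z}. If $\av$ denotes the mean over $\vartheta$, then $\av(y_j\mathcal K_j)=Z_j$ on the curve. Define $s$, $f_j$ and $s_j$ by
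\begin{equation}\label{eqn:s}
\Theta s=t_*\psi_R-Z_0+\sum_{j=1}^2\frac{2\alpha_j^2}{r_j^2}\av y_j,\qquad f_j=s-y_j,\qquad s_j=\frac s{\sigma r_j},
\end{equation}
and $s_0=\alpha_1s_1+\alpha_2s_2$. Then
\begin{equation}\label{eqn:curve}
Z_j+\av(f_j\mathcal K_j)-s_j=0\quad\text{on the curve }\xi\cdot\xi=E_j .
\end{equation}
Outside $2R\le|x|\le5R$ we have $f_j=t_*\psi_R/\Theta$, which is the square of a smooth function. Inside, $f_j\ge tR^{-2}/C$ by \eqref{eqn:Theta} and \eqref{eqn:Z}. So, with $\vartheta_l=2\pi l/N$, the functions
\[
b_{jl}=\big(f_j(x,\vartheta_l)/N\big)^{1/2},\qquad l=1,\dots,N,
\]
are smooth, with $|\partial^\alpha b_{jl}|\lessapprox(t/N)^{1/2}R^{-1}\delta^{|\alpha|}$. Let $k_{jl}=k_j(\vartheta_l)$ and $m_{jl}=(j-1)N+l$. We set
\begin{equation}\label{eqn:g}
g_j=2\sum_{l=1}^Nb_{jl}\cos\big(k_{jl}\cdot x+m_{jl}R^{-3/2}|x|^2\big),\qquad g_0=\alpha_1g_1+\alpha_2g_2 .
\end{equation}
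The quadratic phases serve to suppress interactions between different summands. The derivatives of the modulated amplitudes gain a factor $NR^{-1/2}$ each. Hence, at distance at least $d/C$ from $\{\pm k_{jl}\}$, we have $\hat g_j(p)=O(R^{-k}\langle p\rangle^{-k})$ for every $k$.

\medskip\noindent
\textbf{(ii)} Fix $j\in\{1,2\}$ and use the notation of Lemma \ref{lem:div} with $E=E_j$. Let $\chi_0(p)$ be a radial cutoff on the scale $d$, equal to one for $|\sigma_p-\sigma|\le d/4$ and zero for $|\sigma_p-\sigma|\ge d/2$. Put
\[
2\mathfrak m(p,\xi)=\chi_0(p)\Big(\frac{1-e^{-\lambda}}\lambda+e^{-\lambda}\frac{1-\xi_1/|p|}{\xi_2^2+\sigma_p^2}\Big),\qquad \hat A^{(1)}=\mathfrak m\,\hat g_j .
\]
On $T_{\kappa-3d}$, each derivative of $\mathfrak m$ is $\lessapprox\langle\xi\rangle^{-2}$. The operator $A^{(1)}$ is real, and $\|A^{(1)}\|'_{\kappa-3d}\lessapprox t^{1/2}R^2$. As in \eqref{eqn:A},
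\begin{equation}\label{eqn:m}
\big((\xi+\tfrac p2)^2-E_j\big)\mathfrak m(p,\xi)+\big((\xi-\tfrac p2)^2-E_j\big)\mathfrak m(p,-\xi)=\chi_0(p).
\end{equation}
Therefore $H_jA^{(1)}+A^{(1)T}H_j\approx g_j$.

By \eqref{eqn:prod}, the symbol of $A^{(1)T}H_jA^{(1)}$ is the bilinear expression of Lemma \ref{lem:chirp}, with
\[
\mathfrak n(q,q',\xi)=\mathfrak m\big(q,-\xi-\tfrac{q'}2\big)\big((\xi+\tfrac{q'-q}2)^2-E_j\big)\mathfrak m\big(q',\xi-\tfrac q2\big).
\]
Let $\mathcal Q(\vartheta,\xi)=\sum_\pm\mathfrak n(\mp k_j(\vartheta),\pm k_j(\vartheta),\xi)$. This function is even in $\xi$ and real for real $\xi$, and $|\mathcal Q|+|\partial_\vartheta\mathcal Q|\lessapprox1$. Lemma \ref{lem:chirp} and the error bound $1/N$ for Riemann sums give
\[
A^{(1)T}H_jA^{(1)}\approx\Op\sum_lb_{jl}^2\mathcal Q(\vartheta_l,\xi)\approx\Op\av(f_j\mathcal Q).
\]
If $\xi\cdot\xi=E_j$ and $|k|=r_j$, then \eqref{eqn:m} gives $\mathfrak m(k,\xi+k/2)=(r_j^2+2k\cdot\xi)^{-1}$. It follows that $\mathcal Q=\mathcal K_j$ on the curve.

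\medskip\noindent
\textbf{(iii)} By \eqref{eqn:curve}, the function $\tilde Z=Z_j+\av(f_j\mathcal Q)-s_j$ vanishes on the curve. The curve is smooth, so $z=\tilde Z/(2(\xi\cdot\xi-E_j))$ is holomorphic. On $T_{\kappa-4d}$ we have
\[
|\partial_x^\alpha z|\lessapprox tR^{-2}\delta^{|\alpha|}\langle\xi\rangle^{-2}.
\]
Indeed, on a complex line $\xi+\tau(1,0)$ the function $\xi\cdot\xi-E_j$ is a monic quadratic polynomial in $\tau$. Its modulus is at least $d^2/C$ on one of the circles $|\tau|=d/4,\,d/2,\,3d/4$, and the maximum principle applies. For large $|\xi|$ the bound is immediate.

The operator $A^{(2)}=\Op z$ is real and symmetric, $\|A^{(2)}\|'_{\kappa-4d}\lessapprox t$, and
\[
H_jA^{(2)}+A^{(2)}H_j=\Op(\tilde Z-\tfrac12\Delta_xz)\approx\Op\tilde Z .
\]
By (ii) and \eqref{eqn:alg}, relation \eqref{eqn:gr1} holds for $A^{(1)}-A^{(2)}$. Let $\chi_1$ be a cutoff on the scale $R$, supported in $R<|x|<8R$ and equal to one on $\frac54R\le|x|\le7R$. By Lemma \ref{lem:cut}, \eqref{eqn:gr1} remains true for $A_j=\chi_1(A^{(1)}-A^{(2)})\chi_1$.

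\medskip\noindent
\textbf{(iv)} Let $\mathfrak m_0\in C_c^\infty$ be real and radial, with $\mathfrak m_0(p)=|p|^{-2}$ for $1\le|p|\le5$. Put $\beta=-\chi_1\mathfrak m_0(D)g_0$. Since $\mathfrak m_0(D)$ is convolution with a Schwartz function, $g_0-\Delta\beta\approx0$. Lemma \ref{lem:chirp} with $\mathfrak n=\mathfrak m_0(q')$ gives
\[
g_0\beta\approx-\sum_{j=1}^2\frac{2\alpha_j^2}{r_j^2}\sum_lb_{jl}^2\approx-\sum_{j=1}^2\frac{2\alpha_j^2}{r_j^2}(s-\av y_j).
\]
Now \eqref{eqn:gr0} follows from \eqref{eqn:s} and the definition of $\Theta$.
\end{proof}

\subsection{The iteration}

Fix a constant $C_0$ and a smooth uniformly positive symmetric matrix function $M$ with $M-I$ compactly supported.

\begin{definition}\label{def:conf}
{\em A \emph{configuration of type} $(R,t,\kappa)$ consists of real symmetric operators $P_0,P_1,P_2,W_1,W_2$ and a smooth function $h$ such that:
\begin{enumerate}
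\item[(a)] the kernels of $P_j-H_j$ and $W_j$ are supported in $\overline{B_R}\times\overline{B_R}$; $P_0=-\nabla\cdot M\nabla+q$ with a smooth function $q$; and $h=1+t\Gamma(x/R)$ for $|x|\ge R$;
\item[(b)] $\|W_j\|_\kappa\le tR^{-4\nu}$ and $|w|_0\le tR^{-4\nu}$, where $w=t\psi_R-P_0h$;
\item[(c)] $[P_j-H_j]\le\varepsilon_0$ for $j=1,2$, $\ C_0^{-1}\le h\le C_0$, and $\|h-1\|_{L^2}\le C_0$.
\end{enumerate}}
\end{definition}

By (a), $w$ is supported in $\overline{B_R}$. The errors to be removed are $W_1,W_2$ and $P_0h$. The positive term $t\psi_R$ dominates the others and supplies the sign that Proposition \ref{prop:grating} needs. Continuity will refer to the norms $[\cdot]$ for $P_j-H_j$ ($j=1,2$) and $\|\cdot\|_\kappa$ for $W_j$, and to the $C^\infty$ topology for functions.

\begin{prop}\label{prop:step}
For each $K\ge20$ there is $R(K)$ with the following property. Let $R\ge R(K)$ and $R^{-K}\le t\le R^{-20}$, and let a configuration of type $(R,t,\kappa)$ be given. Then there are a smooth admissible triple $(V_j)$ supported in $B_{8R}$, real operators $A_j$ with kernels supported in $B_{8R}\times B_{8R}$, and a smooth function $\beta$ supported in $\overline{B_{60R}}$, such that
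\begin{equation}\label{eqn:incr}
\|V_j\|_{C^K},\ \|A_j\|'_{\kappa-5d},\ \|\beta\|_{L^\infty}\le t^{1/3},
\end{equation}
and such that
\[
P_j'=P_j+V_j,\qquad W_j'=(1+A_j)^T(P_j+W_j)(1+A_j)-P_j',\qquad h'=h(1+\beta)
\]
satisfy {\rm(a)} and {\rm(b)} with $(R,t,\kappa)$ replaced by $(10R,10^{-K}t,\kappa-5d)$. All these objects depend continuously on the configuration.
\end{prop}

\begin{proof}
Put $\epsilon=tR^{-4\nu}$ and $t'=10^{-K}t$.

\medskip\noindent
\textbf{(i)} Fix $j\in\{1,2\}$ and write $W_j=v+P_jA+A^TP_j$ by Proposition \ref{prop:lin}. Let $\chi$ be a cutoff on the scale $R$, equal to one on $B_{2R}$ and supported in $B_{3R}$. Multiply by $\chi$ on both sides. By (a),
\begin{equation}\label{eqn:cut}
W_j=v_j+P_jA^{\rm I}_j+A_j^{{\rm I}\,T}P_j+\mathcal E+\mathcal E^T,
\end{equation}
where
\[
v_j=\chi^2v,\qquad A_j^{\rm I}=\chi A\chi,\qquad\mathcal E=(2\nabla\chi\cdot\nabla+\Delta\chi)A\chi .
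\]
We have $\|v_j\|_\kappa+\|v_j\|_{C^K}\lessapprox\epsilon$. Convolution with $|\hat\chi|$ turns $|p|^{-1}$ into a function bounded by $CR$. So \eqref{eqn:Abound} gives $\|A_j^{\rm I}\|'_{\kappa-d}\lessapprox\epsilon R$ and $\|(\Delta\chi)A\chi\|_{\kappa-d}\lessapprox\epsilon/R$.

Split $A=A_<+A_>$, where $\hat A_<=\mathbf 1_{|p|\le\delta}\hat A$. The contribution of $A_>$ to $2\nabla\chi\cdot\nabla A\chi$ has norm $\lessapprox\epsilon/(R\delta)=tR^{-6\nu}$. Let $z$ be the scalar product of $2\chi\nabla\chi$ with the Weyl symbol of $\nabla A_<$. By \eqref{eqn:prod}, the operators $2\nabla\chi\cdot\nabla A_<\chi$ and $\Op z$ differ only by shifts of the argument $\xi$ by the frequencies of the two cutoffs. By Cauchy's estimate these shifts cost $\lessapprox R^{-1}$, so the difference has norm $\lessapprox\epsilon/R$. Thus
\[
\mathcal E+\mathcal E^T\approx\Op Z_j,\qquad Z_j(x,\xi)=z(x,\xi)+z(x,-\xi).
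\]
The symbol $Z_j$ is supported in $2R\le|x|\le3R$ and is real for real $\xi$. It satisfies \eqref{eqn:Z}, because
\[
|\partial_x^\alpha z|\lessapprox\epsilon R^{-1}\delta^{|\alpha|}\int_{|p|\le\delta}|p|^{-1}{\rm d}p=2\pi tR^{-2-2\nu}\delta^{|\alpha|}.
\]

\medskip\noindent
\textbf{(ii)} Let $v_0=\alpha_1v_1+\alpha_2v_2$ and $\mathcal L=-h^{-1}\nabla\cdot h^2M\nabla$, so that $P_0(h\beta)=\beta P_0h+\mathcal L\beta$. Solve
\[
\mathcal L\beta^0=w-v_0h\ \text{ in }B_{6R},\qquad\beta^0=0\ \text{ on }\partial B_{6R}.
\]
By (c), multiplication by $h$ is bounded in $|\cdot|_0$. Hence $f=h(w-v_0h)$ satisfies $|f|_0\le C\epsilon$. For $\phi\in H^1_0(B_{6R})$, split the Fourier integral at $|p|=1/R$ and $|p|=1$, and use Poincar\'e's inequality in the first part. This gives
\[
\Big|\int f\phi\Big|\le C|f|_0(\log R)^{1/2}\|\nabla\phi\|_{L^2}.
\]
Therefore $\|\nabla\beta^0\|_{L^2}\lessapprox\epsilon$ and $\|\beta^0\|_{L^2}\lessapprox\epsilon R$. Also $\|\beta^0\|_{L^\infty}\le CR\epsilon$, by \cite[Theorem 8.16]{GT}.

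In $3R<|x|<6R$ the equation is homogeneous, with $M=I$ and $h=1+t\Gamma(x/R)$. Interior estimates give $|\partial^\alpha\beta^0|\lessapprox\epsilon R^{-|\alpha|}$ on $4R\le|x|\le5R$. Multiply $\beta^0$ by a cutoff equal to one on $B_{4R}$ and supported in $B_{5R}$. The resulting function $\beta^{\rm I}$ satisfies
\[
\mathcal L\beta^{\rm I}=w-v_0h-Z_0,
\]
where $Z_0$ is supported in $4R\le|x|\le5R$ and satisfies \eqref{eqn:Z}.

Next let $\beta^{\rm II}=t'(\Gamma(x/10R)-\Gamma(x/R))$. This function is constant on $B_{3R/2}$, and $h-1=O(t)$ with all derivatives outside $B_R$. Hence $\mathcal L\beta^{\rm II}\approx t'(\psi_{10R}-\psi_R)$.

\medskip\noindent
\textbf{(iii)} Apply Proposition \ref{prop:grating} to $(Z_0,Z_1,Z_2)$ with $t_*=t-t'$. Denote its output by $g_j,s_j,\beta^{\rm III},A_j^{\rm III}$. Set
\[
V_j=v_j+g_j+s_j,\qquad A_j=A_j^{\rm III}-A_j^{\rm I},\qquad\beta=\beta^{\rm I}+\beta^{\rm II}+\beta^{\rm III}.
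\]
Since $t\le R^{-20}$, \eqref{eqn:incr} holds for large $R$. Property (a) is clear from the supports.

The supports also give $P_jA_j^{\rm III}=H_jA_j^{\rm III}$. By \eqref{eqn:alg}, all products in $W'_j$ that contain $A_j$ together with $W_j$ or $A_j^{\rm I}$ are $\lessapprox t^{3/2}R^3$. So \eqref{eqn:cut} and \eqref{eqn:gr1} give
\[
W_j'\approx\Op Z_j+H_jA_j^{\rm III}+A_j^{{\rm III}\,T}H_j+A_j^{{\rm III}\,T}H_jA_j^{\rm III}-g_j-s_j\approx0 .
\]
Similarly, we drop terms of size $t^{3/2}R^3$, use $h=1+O(t)$ outside $B_R$, and apply \eqref{eqn:gr0}:
\begin{align*}
P_0'h'&=(1+\beta)(t\psi_R-w)+V_0h(1+\beta)+\mathcal L\beta\\
&\approx t'\psi_{10R}+t_*\psi_R-Z_0+g_0+s_0-\Delta\beta^{\rm III}+g_0\beta^{\rm III}\approx t'\psi_{10R}.
\end{align*}
For large $R$ we have $C(\log R)^CtR^{-6\nu}\le t'(10R)^{-4\nu}$, which proves (b).

Finally, all cutoffs and carriers are independent of the configuration. The other operations are multilinear maps, a Neumann series, a coercive Dirichlet problem, and square roots of functions that vary only where they are bounded below. Each of these is continuous.
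\end{proof}

\begin{theorem}\label{thm:iter}
Let $R$ be sufficiently large and $t=R^{-20}$. Consider a configuration of type $(R,t,2)$ that satisfies {\rm(c)} with $\varepsilon_0/2$ and $C_0/2$ in place of $\varepsilon_0$ and $C_0$. Then there are an admissible triple of Schwartz functions $(V_j)$ and a uniformly positive function $\tilde h$ such that:
\begin{enumerate}
\item[(i)] $\|V_j\|_{C^{20}}\le2t^{1/3}$, $\tilde h-1$ is a Schwartz function, and $(P_0+V_0)\tilde h=0$;
\item[(ii)] if $j\in\{1,2\}$ and $u_0\in H^2_{loc}$ is a bounded solution of $(P_j+W_j)u_0=0$, then there is a solution $u$ of $(P_j+V_j)u=0$ with $\langle x\rangle^k(u-u_0)\in L^2$ for all $k$;
\item[(iii)] $V_j$ and $\tilde h$ depend continuously on the configuration in $C^\infty_{loc}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R_\ell=10^\ell R$. Choose integers $20\le K_0\le K_1\le\cdots$ that tend to infinity so slowly that $R_\ell\ge R(K_\ell)$. Put $t_0=t$ and $t_{\ell+1}=10^{-K_\ell}t_\ell$. By induction, $R_\ell^{-K_\ell}\le t_\ell\le R_\ell^{-20}$. Moreover, $t_\ell=O(R_\ell^{-k})$ for every $k$.

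We apply Proposition \ref{prop:step} repeatedly, with $K=K_\ell$ at step $\ell$. The total loss in $\kappa$ is $5\sum(\log R_\ell)^{-2}<1$. By \eqref{eqn:incr}, the quantities in (c) change by at most $CR_\ell^2t_\ell^{1/3}$ at step $\ell$, so (c) is preserved.

The increments of the potentials are supported in $B_{8R_\ell}$ and have $C^{K_\ell}$ norm at most $t_\ell^{1/3}$. Their sums $V_j$ therefore converge in the Schwartz space, uniformly over the configurations. In the same way, the functions $h$ converge uniformly to a function $\tilde h$ with $\tilde h-1$ rapidly decreasing. By (b), $(P_0+V_0)\tilde h=0$. Interior estimates now give (i) and (iii).

For (ii), let $A_{j,\ell}$ be the operator at step $\ell$, and put $u_{\ell+1}=(1+A_{j,\ell})^{-1}u_\ell$. Then $u_\ell$ solves $(P_j+W_j)u_\ell=0$ for the $\ell$-th configuration. The difference $u_{\ell+1}-u_\ell$ is supported in $B_{8R_\ell}$, and its $L^2$ norm is at most $Ct_\ell^{1/3}\|u_\ell\|_{L^2(B_{8R_\ell})}$. By induction, $\|u_\ell\|_{L^2(B_{8R_\ell})}\le CR_\ell$. Thus $u_\ell-u_0$ converges in every polynomially weighted $L^2$ space. The term $W_ju_\ell$ at step $\ell$ has $L^2$ norm $O(t_\ell R_\ell)$, so the limit $u$ solves $(P_j+V_j)u=0$.
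\end{proof}

\section{Existence of the isotropic representation}\label{sec:main}

We use the following facts on $G$-convergence of uniformly elliptic symmetric coefficients in a disc; see \cite{Tartar}. It is local and metrizable, it is implied by convergence almost everywhere, and it is preserved under multiplication by uniformly convergent positive continuous scalars. Suppose that $a_k$ $G$-converges to $a$, that $n_k\to n$ boundedly almost everywhere, and that the limiting Dirichlet problem for \eqref{eqn:prob} is uniquely solvable. Then the Dirichlet Green operators converge in norm on $L^2$. Finally, by the theorem of Marino and Spagnolo \cite{MS}, every uniformly elliptic symmetric matrix function is the $G$-limit of a uniformly elliptic sequence of scalar functions.

\begin{theorem}[Isotropic representation]\label{thm:main}
Let $0<\omega_1<\omega_2$, and let $(a_*,n_*)$ be a smooth medium with compactly supported contrasts. Let $D$ be a disc, and let $a_D,n_D\in C^\infty(\overline D)$ be positive scalar functions.
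\begin{enumerate}
\item[(I)] There is a Schwartz medium $(a,n)$, equal to $(a_D,n_D)$ in $D$, that has the same scattering data as $(a_*,n_*)$ at $\omega_1$ and at $\omega_2$.
\item[(II)] For every ball $B$ and every $C_1\ge1$ there is $\varepsilon>0$ with the following property. Let $(a_j,n_j)$, $j=1,2$, be media with contrasts supported in $B$, such that
\[
C_1^{-1}I\le a_j\le C_1I,\qquad C_1^{-1}\le n_j\le C_1,\qquad\|a_j-a_*\|_{L^1}+\|n_j-n_*\|_{L^1}<\varepsilon .
\]
Then there is a Schwartz medium, equal to $(a_D,n_D)$ in $D$, that has the same scattering data as $(a_j,n_j)$ at $\omega_j$ for $j=1,2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (I) is a special case of (II). We prove (II) in four steps.

\medskip\noindent
\textbf{(i) A reference medium.} Identify $\mathbb R^2$ with $\mathbb C$. There is a smooth orientation preserving diffeomorphism $F$ of the plane such that $F_*a_*$ is scalar, $F$ is holomorphic outside the support of $a_*-I$, and $F(z)=z+O(1/z)$; see \cite{Sylvester,ALP}. Take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$, and put
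\[
F_r(z)=z+\chi(z/r)(F(z)-z).
\]
For large $r$ this is a proper local diffeomorphism of the plane, hence a diffeomorphism. It is the identity outside a ball, so it preserves scattering data. Write the pushforward of $(a_*,n_*)$ by $F_r$ as
\[
\big(h_*^2M,\ h_*^2(1+c_*)\big),\qquad\det M=1,\quad h_*>0 .
\]
The function $h_*$ is independent of $r$, and $h_*-1$ has compact support. The matrix $M-I$ is supported where $|x|\sim r$, and its derivatives of order $k\ge0$ are $O(r^{-2-k})$. The function $c_*$ has compact support, and $\partial^\alpha c_*=O(\langle x\rangle^{-2-|\alpha|})$ uniformly in $r$.

Now dilate by $x=\tau y$, keeping the names of the coefficients. The squared frequencies become $E_j=\tau^2\omega_j^2$. After the Liouville transformation by $h_*$ the operators are
\[
P_j^*=-\nabla\cdot M\nabla+Q-E_j(1+c_*),\qquad Q=\Delta h_*/h_*,\qquad j=0,1,2,
\]
and $P_0^*h_*=0$. The dilation replaces the Fourier transform $\hat V(p)$ of a potential by $\hat V(p/\tau)$. By the Hausdorff--Young inequality, $[Q-E_jc_*]\le C\tau^{1/2}$ uniformly in $r$. For fixed $\tau$, all derivatives of $M-I$ tend to zero in $L^{4/3}\cap L^2$ as $r\to\infty$, so $[\nabla\cdot(M-I)\nabla]\to0$. We first fix $\tau$ small and then $r$ large, so that $E_2\le1$, \eqref{eqn:Theta} holds, and
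\[
[P_j^*-H_j]\le\varepsilon_0/4,\qquad j=1,2 .
\]
We apply the same pushforward and dilation to $(a_j,n_j)$, and the dilation alone to $D,a_D,n_D$.

Choose a disc $\Omega=B_{r_0}$ such that $B_{r_0-3}$ contains $\overline D$ and the supports of all the contrasts above. By strict domain monotonicity of eigenvalues, we may assume that zero is not a Dirichlet eigenvalue of $P_1^*$ or $P_2^*$ in $\Omega$. Let $\Sigma=\{r_0-1<|x|<r_0\}$, and fix two distinct points $x_0,x_1$ on the circle $|x|=r_0-2$.

\medskip\noindent
\textbf{(ii) The initial configuration.} Let $R$ be large and $t=R^{-20}$. Put $\phi(x)=\psi_t(x-x_0)$. Let $\Gamma_*$ solve $\nabla\cdot h_*^2M\nabla\Gamma_*=\phi$ in $\mathbb R^2$, normalized by
\[
\Gamma_*=\tfrac1{2\pi}\log|x|+e(x),\qquad e=O(1/|x|)\quad\text{outside }\Omega .
\]
It is the Newtonian potential of $\phi$ plus a corrector of finite energy, whose source is smooth uniformly in $t$. So the bound on the harmonic function $e$ is uniform in $t$, and $|\Gamma_*|\le C\log R$ in $B_R$. Let $\chi_2$ be a cutoff on the scale $R$ that vanishes on $B_{R/2}$ and equals one outside $B_R$. Set
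\[
h=h_*\Big(1+t\big(\Gamma_*-\chi_2e+\Gamma(x/R)-\tfrac1{2\pi}\log|x|\big)\Big),\qquad q^\sharp=t\phi/h,\qquad P_0=P_0^*+q^\sharp .
\]
Then $h=1+t\Gamma(x/R)$ for $|x|\ge R$, and $P_0h=t\psi_R+t\Delta(\chi_2e)$. Hence $|w|_0\le Ct/R$. The bounds on $h$ required in Theorem \ref{thm:iter} hold with a constant $C_0$ that depends only on $h_*$. Note that $q^\sharp\ge0$ and $\int q^\sharp=t+O(t^2\log R)$.

Let $\mathcal Y$ be the set of pairs $Y=(Y_1,Y_2)$ of real symmetric kernels, supported in $\overline\Omega\times\overline\Omega$, with $C^{8,1}$ norms at most $t^{3/2}$. It is convex, and compact in $C^8$. The $C^8$ norm of such a kernel controls both $[\cdot]$ and $\|\cdot\|_\kappa$ for $\kappa\le2$.

For fixed $t$ and small enough $\varepsilon$, the Green operator of $(a_j,n_j)$ at $E_j$ is as close as we wish to that of the reference medium. Lemma \ref{lem:green} then gives $Y^*\in\mathcal Y$ such that $P_j^*+Y_j^*$ has the same Cauchy data on $\partial\Omega$ as $(a_j,n_j)$ at $E_j$. For $Y\in\mathcal Y$ put
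\[
P_j=P_j^*+Y_j,\qquad W_j=Y_j^*-Y_j,\qquad j=1,2 .
\]
Since $t^{3/2}=o(tR^{-4\nu})$, Theorem \ref{thm:iter} applies for large $R$. It gives $V_j=V_0-E_jc$ and $\tilde h$, continuous in $Y$.

Put $\mathcal P_j=P_j^*+V_j$. For large $R$ these local operators have Dirichlet Green functions $G_j$ in $\Omega$, with bounds that are uniform in $t$ and $Y$. Consider the smooth medium
\[
\tilde a=\tilde h^2M,\qquad\tilde n=\tilde h^2\big(1+c_*+c+q^\sharp/E_2\big).
\]
Outside $B_{r_0-3}$ it is isotropic, and its contrasts are Schwartz functions. Because $(P_0+V_0)\tilde h=0$, the Liouville transformation by $\tilde h$ turns its equation into
\[
\mathcal P_1+q^\sharp/\alpha_1\ \text{ at }E_1,\qquad\qquad\mathcal P_2\ \text{ at }E_2 .
\]

\medskip\noindent
\textbf{(iii) An isotropic core.} We now modify $(\tilde a,\tilde n)$ inside $B_{r_0-1}$, continuously in $Y$. The result will be a smooth isotropic medium equal to $(a_D,n_D)$ in $D$. Its Dirichlet Green functions, multiplied by $\tilde h(x)\tilde h(y)$, will be denoted by $G_j'$ and will satisfy
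\begin{equation}\label{eqn:core}
\|G_j'-G_j\|_{L^2(\Sigma)\to L^2(\Sigma)}\le Ct^2\log R,
\end{equation}
with $C$ independent of $t$ and $Y$. The parameters below are chosen one after another, with $t$ fixed. The media form a compact family in $C^\infty(\overline\Omega)$, so each choice can be made independently of $Y$.

\emph{First, we cancel the effect of $q^\sharp$ at $E_1$.} We have $\sup_x\int|G_1(x,y)|q^\sharp(y)\,{\rm d}y\le Ct\log R$. Let $G^\sharp$ be the Green function of $\mathcal P_1+q^\sharp/\alpha_1$. A Neumann series gives, for $x,y\in\Sigma$,
\begin{align*}
G^\sharp(x,y)&=G_1(x,y)-\frac t{\alpha_1}G_1(x,x_0)G_1(x_0,y)+O(t^2\log R),\\
G^\sharp(x,x_0)&=G_1(x,x_0)+O(t\log R).
\end{align*}
It also shows that the regular part of $G^\sharp$ at $(x_0,x_0)$ is $O(1+t\log^2R)=O(1)$. Add to $\tilde n$ the nonnegative function
\[
\frac{\tilde h^2\,\psi_\rho(x-x_0)}{E_1(L+\alpha_1/t)},\qquad L=\frac1{2\pi}\log\frac1\rho .
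\]
Apply Lemma \ref{lem:point}(b) with $\theta=E_j/E_1$ and $s=\alpha_1/t$. As $\rho\to0$, the Green function at $E_2$ tends to $G_2$. The one at $E_1$ tends to
\[
G^\sharp(x,y)+\frac{G^\sharp(x,x_0)G^\sharp(x_0,y)}{\alpha_1/t+O(1)}=G_1(x,y)+O(t^2\log R).
\]
So \eqref{eqn:core} holds for a small fixed $\rho$. Each of the remaining modifications changes the Green operators on $\Sigma$ arbitrarily little.

\emph{Second, we insert the prescribed coefficients.} Changing $\tilde a$ in a small disc around $x_1$, we may assume that $\tilde a=1$ near $x_1$. Extend $a_D$ to a smooth positive function with $a_D-1$ compactly supported. Extend $n_D$ to a smooth nonnegative function with compact support. Put
\[
w_j=\frac{\Delta\sqrt{a_D}}{\sqrt{a_D}}-E_j\frac{n_D}{a_D}.
\]
Bounded solutions of $\Delta u=w_ju$ in the plane correspond, by stereographic projection, to zero modes of a Schr\"odinger operator on the sphere. Adding to $n_D$ a small nonnegative bump outside $\overline D$ strictly lowers every eigenvalue, by unique continuation. So we may assume that there are no nonzero bounded solutions for $j=1,2$.

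Let $0\le\chi_D\le1$ be a cutoff, equal to one on $D$ and supported in $\{n_D>0\}$. With $y=(x-x_1)/\rho'$, replace the coefficients near $x_1$ by
\[
a_D(y),\qquad(\rho')^{-2}n_D(y)+(1-\chi_D(y))\,\tilde n(x).
\]
After the Liouville transformation, Lemma \ref{lem:point}(a) shows that the effect on $\Sigma$ tends to zero with $\rho'$. Fix a small $\rho'$. Push the medium forward by a diffeomorphism of $\Omega$ that is the identity near $\overline\Sigma$ and equals $x\mapsto y$ near $x_1+\rho'\overline D$. This does not change the Green functions on $\Sigma$, and the medium now equals $(a_D,n_D)$ in $D$.

\emph{Third, we remove the anisotropy.} The leading coefficient now has the form $\mathfrak a_YM'$. Here $\mathfrak a_Y$ is a smooth positive scalar, and $M'$ is independent of $Y$ and equals $I$ near $\overline D\cup\overline\Sigma$. By \cite{MS}, locality and mollification, $M'$ is the $G$-limit of smooth scalars $\mu_k$ that equal one near $\overline D\cup\overline\Sigma$. Replace $\mathfrak a_YM'$ by $\mathfrak a_Y\mu_k$ with $k$ large. We obtain a Schwartz medium $(a_Y,n_Y)$ that satisfies \eqref{eqn:core}.

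\medskip\noindent
\textbf{(iv) The fixed point.} By \eqref{eqn:core} and Lemma \ref{lem:green}, there are real symmetric kernels $Y_j'$, supported in $\Sigma\times\Sigma$, with
\[
\|Y_j'\|_{C^9}\le Ct^2\log R,
\]
such that $\mathcal P_j+Y_j'$ has the same Cauchy data on $\partial\Omega$ as $(a_Y,n_Y)$ at $E_j$, after the Liouville transformation by $\tilde h$. For large $R$, the map $Y\mapsto Y'$ sends $\mathcal Y$ continuously into itself. We fix such an $R$, and then $\varepsilon$ as in (ii). By Schauder's theorem the map has a fixed point $Y$.

Take a total field of $(a_j,n_j)$ at $E_j$. Outside $\Omega$ it coincides with a bounded solution $u_0$ of $(P_j^*+Y_j^*)u_0=0$. Theorem \ref{thm:iter} gives a solution of $(\mathcal P_j+Y_j)u=0$ for which $u-u_0$ is rapidly decreasing in $L^2$. By interior estimates, $u-u_0$ and all its derivatives decrease rapidly at infinity. Since $Y_j=Y_j'$, the function $u/\tilde h$ extends from the exterior of $\Omega$ to a solution for the medium $(a_Y,n_Y)$. At infinity it differs from $u_0$ by a Schwartz function. It is therefore the total field of $(a_Y,n_Y)$ for the same incident wave, and it has the same far-field pattern. Undoing the dilation completes the proof.
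\end{proof}

\section{Representations with faster decay}\label{sec:compact}

The following obstruction explains why a tail is needed. Its first part is the standard exterior argument for isothermal coordinates; compare \cite{Sylvester,ALP}.

\begin{prop}\label{prop:compact}
Let $(a_*,n_*)$ and $(a,n)$ be smooth media with compactly supported contrasts, where $a$ is scalar. Suppose that they have the same scattering data at one frequency. Then the normalized isothermal map of $a_*$ satisfies $F(z)=z$ near infinity, and the matrix
\[
\int_{\mathbb R^2}\Big(\frac{a_*}{\sqrt{\det a_*}}-I\Big){\rm d}x
\]
is positive semidefinite. In particular, this is impossible for $a_*=\operatorname{diag}(1+\gamma,1)$ with $0\le\gamma\in C_c^\infty$, $\gamma\not\equiv0$.
\end{prop}

\begin{proof}
Equal scattering data give equal Cauchy data on the boundary of a suitable large disc $B$ \cite{CK}. Replace $n$ and $n_*$ by zero outside $B$. The two equations still have the same solutions outside $B$. After the pushforward of the anisotropic equation by $F$, and Liouville transformations, both take the form $\Delta u=qu$ with $q$ bounded and compactly supported.

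For large complex $k$, such an equation has a unique solution $e^{kz}\mu(z,k)$ with $\mu\to1$ as $z\to\infty$, and $\mu\to1$ uniformly as $k\to\infty$ \cite{Nachman}. For the anisotropic equation this gives the solution $e^{kF(z)}\mu_*(F(z),k)$ outside $B$, which is also $e^{kz}(1+o(1))$ at infinity. By uniqueness, the two solutions agree outside $B$. Hence $e^{k(F(z)-z)}\to1$ as $k\to\infty$ in every direction, and $F(z)=z$ outside $B$.

Let $M_*=a_*/\sqrt{\det a_*}=\det DF\,(DF^TDF)^{-1}$, and let $e$ be a unit vector. The function $f=e\cdot F$ solves $\nabla\cdot M_*\nabla f=0$ and equals $e\cdot x$ on $\partial B$. By Dirichlet's principle,
\[
|B|=\int_B\det DF=\int_BM_*\nabla f\cdot\nabla f\le\int_BM_*e\cdot e .
\]
In the example, $M_*e\cdot e=(1+\gamma)^{-1/2}$ for $e=(0,1)$, which violates this inequality.
\end{proof}

\begin{remark}\label{rem:exp}
{\em Theorem \ref{thm:main} becomes false if the contrasts and their first two derivatives are required to decay exponentially. Take $(a_*,n_*)=(I,1)$. A real, bounded, exponentially decreasing potential in the plane that is transparent at one positive energy vanishes \cite[Theorem 3]{GN}. So $\Delta\sqrt a/\sqrt a=\omega_j^2(n/a-1)$ for $j=1,2$. This forces $a=n=1$, and nothing else can be prescribed in $D$.}
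\end{remark}

\section{Concluding remarks}

We have shown that smooth anisotropic planar media, and measurable media close to them, have exact isotropic representations at two frequencies. In general these representations cannot have smooth compactly supported contrasts, and in the Schwartz class they can be chosen freely in any disc. For reconstruction methods such as those of \cite{Zhou}, this means that a smooth compactly supported isotropic output cannot in general fit anisotropic data exactly. It also means that an exact fit with rapidly decreasing contrasts does not identify the medium.

The construction gives no useful bound on the size of the contrasts. We do not know whether Theorem \ref{thm:main} holds for every bounded measurable medium with compactly supported contrasts, or for three frequencies. With three frequencies, the two coefficients no longer provide independent potentials in Proposition \ref{prop:lin}.

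\appendix
\section{Auxiliary estimates}\label{app}

The first two lemmas use the notation of Proposition \ref{prop:grating} and its proof.

\begin{lemma}\label{lem:chirp}
Let $\mathfrak n(q,q',\xi)$ and its first derivatives in $q,q'$ be $\lessapprox1$. For $j,j'\in\{1,2\}$, the function
\[
(2\pi)^{-2}\int\mathfrak n(q,p-q,\xi)\,\hat g_j(q)\,\hat g_{j'}(p-q)\,{\rm d}q
\]
is $\lessapprox tR^{-6\nu}\langle p\rangle^{-3}$ if $j\ne j'$. If $j=j'$, it differs by at most this amount from
\[
\sum_{l,\pm}\mathfrak n(\mp k_{jl},\pm k_{jl},\xi)\,\widehat{b_{jl}^2}(p).
\]
\end{lemma}

\begin{proof}
By \eqref{eqn:g}, $g_j$ is a sum of $2N$ terms $e^{ik\cdot x}\mathfrak b$, with $k=\pm k_{jl}$ and $\mathfrak b=b_{jl}e^{\pm im_{jl}R^{-3/2}|x|^2}$. These satisfy
\[
\|\partial^\alpha\mathfrak b\|_{L^2}\lessapprox(t/N)^{1/2}(NR^{-1/2})^{|\alpha|}.
\]
For each pair of terms, freeze $\mathfrak n$ at the two carriers $(k,k')$. By the Cauchy--Schwarz and Peetre inequalities, the error is $\lessapprox tR^{-1/2}\langle p\rangle^{-3}$. The sum over the $4N^2$ pairs is $\lessapprox tR^{-1/2+12\nu}\langle p\rangle^{-3}$.

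The frozen term is $\mathfrak n(k,k',\xi)\widehat{\mathfrak b\mathfrak b'}(p-k-k')$. Pairs of mutually conjugate terms give the stated sum. For every other pair, $\mathfrak b\mathfrak b'=fe^{imR^{-3/2}|x|^2}$, where $m$ is a nonzero integer and $f$ is a product of two amplitudes. The Fourier transform of the quadratic exponential has modulus at most $CR^{3/2}$. Hence
\[
|\widehat{\mathfrak b\mathfrak b'}|\le CR^{3/2}\|\hat f\|_{L^1}\le CR^{3/2}\delta\big(\|f\|_{L^2}+\delta^{-2}\|\Delta f\|_{L^2}\big)\lessapprox(t/N)R^{-1/2+2\nu}.
\]
For $|p|\ge1$, four integrations by parts give $|\widehat{\mathfrak b\mathfrak b'}(p)|\lessapprox(t/N)(NR^{-1/2})^4|p|^{-4}$. These pairs therefore contribute $\lessapprox tR^{-1/2+8\nu}\langle p\rangle^{-3}$ in total. Since $18\nu<\frac12$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cut}
For $A=A^{(1)}$ or $A=A^{(2)}$ we have $\|\chi_1A\chi_1-A\|'_{\kappa-5d}=O(R^{-k})$ for every $k$.
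\end{lemma}

\begin{proof}
In both cases $\hat A=\mathfrak m(p,\xi)\hat z(p,\xi)$, where $\chi_1=1$ near the $x$-support of $z$. For $A^{(1)}$ take $z=g_j$, and for $A^{(2)}$ take $\mathfrak m=1$. By \eqref{eqn:prod},
\[
\widehat{\chi_1A}(p,\xi)=(2\pi)^{-2}\int\hat\chi_1(q)\,\mathfrak m\big(p-q,\xi-\tfrac q2\big)\,\hat z\big(p-q,\xi-\tfrac q2\big)\,{\rm d}q .
\]
Expand in $q$ to order $k$ in all arguments except the first argument of $\hat z$. The term of order zero is $\hat A$. Each higher term contains the Fourier transform of a product $\partial^\alpha\chi_1\,\partial_\xi^{\alpha'}z$ with $\alpha\ne0$, which vanishes. Derivatives of $\mathfrak m$, and $\xi$-derivatives of $\hat z$, cost only powers of $\log R$. Also $\int|q|^k\langle q\rangle^5|\hat\chi_1|\,{\rm d}q\le CR^{-k}$. So the remainder has norm $\lessapprox R^{-k}$. The same argument applies to $A\chi_1$. Finally, $\chi_1A\chi_1-A=(\chi_1A-A)\chi_1+(A\chi_1-A)$.
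\end{proof}

In the last two lemmas, $\Omega$ and $\Sigma$ are as in Section \ref{sec:main}. The operator $\mathcal P$ is a real symmetric elliptic differential operator of second order, with smooth coefficients and with Dirichlet Green function $G$ in $\Omega$. The next lemma is a version of the classical approximation of point interactions \cite{AGHH}.

\begin{lemma}\label{lem:point}
Let $x_0\in\Omega\setminus\overline\Sigma$, and suppose that $\mathcal P$ equals $-\Delta$ plus a potential near $x_0$. Let $\gamma_0$ be the value of $G(x,y)+\frac1{2\pi}\log|x-y|$ at $(x_0,x_0)$, and put $L=\frac1{2\pi}\log\frac1\rho$. In the following cases, $\mathcal P+\rho^{-2}w_\rho((x-x_0)/\rho)$ has a Dirichlet Green function $G_\rho$ for small $\rho$, which converges uniformly on $\Sigma\times\Sigma$ as $\rho\to0$.
\begin{enumerate}
\item[(a)] Let $w_\rho$ be supported in a fixed disc and tend uniformly to $w\in C_c^\infty$. If $\Delta u=wu$ has no nonzero bounded solution in $\mathbb R^2$, then $G_\rho\to G$.
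\item[(b)] Let $w_\rho=-\theta\psi/(L+s)$. If $\theta>1$, then $G_\rho\to G$. If $\theta=1$ and $s\ne\gamma_0+k_0$, then
\[
G_\rho(x,y)\to G(x,y)+\frac{G(x,x_0)G(x_0,y)}{s-\gamma_0-k_0},
\]
where the constant $k_0$ depends only on $\psi$.
\end{enumerate}
The convergence is uniform over compact families of such operators $\mathcal P$, provided that $s-\gamma_0-k_0$ stays away from zero when $\theta=1$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the operator with kernel $-\frac1{2\pi}\log|z-z'|$. On bounded sets, uniformly,
\[
G(x_0+\rho z,x_0+\rho z')=L+\gamma_0-\tfrac1{2\pi}\log|z-z'|+o(1).
\]

(a) For $y\in\Sigma$, consider the resolvent equation for $u(z)=G_\rho(x_0+\rho z,y)$ on a fixed disc. Introduce the additional unknown $\mu=(L+\gamma_0)\int w_\rho u$. The resulting system for $(u,\mu)$ converges in operator norm, on continuous functions, to
\[
u+\mathcal N(wu)+\mu=G(x_0,y),\qquad\int wu=0 .
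\]
This system is Fredholm of index zero. An element of its kernel extends to a bounded solution of $\Delta u=wu$, so the kernel is trivial. Hence $G_\rho$ exists, $(u,\mu)$ stays bounded, and $\int w_\rho u\to0$. It follows that $G_\rho(x,y)-G(x,y)=-G(x,x_0)\int w_\rho u+o(1)\to0$.

(b) Let $\Pi$ be the orthogonal projection onto the unit vector $\varphi\in L^2$. The resolvent formula gives
\[
G_\rho(x,y)-G(x,y)=\big\langle T^{-1}\big(\varphi\,G(x_0+\rho\,\cdot,y)\big),\ \varphi\,G(x,x_0+\rho\,\cdot)\big\rangle,
\]
where
\[
T=\theta^{-1}(L+s)-(L+\gamma_0)\Pi-\varphi\mathcal N\varphi+o(1).
\]
If $\theta>1$, then $T/L$ tends to the invertible operator $\theta^{-1}-\Pi$, so $T^{-1}\to0$. Let $\theta=1$ and $k_0=\langle\mathcal N\psi,\psi\rangle$. The block of $T$ on $\varphi^\perp$ is $L+O(1)$, the off-diagonal blocks are $O(1)$, and the remaining entry tends to $s-\gamma_0-k_0$. By the Schur complement formula, $T^{-1}\to(s-\gamma_0-k_0)^{-1}\Pi$.
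\end{proof}

\begin{lemma}\label{lem:green}
Let $\mathcal P'$ be a real symmetric elliptic operator in divergence form, with bounded measurable coefficients, that equals $\mathcal P$ on $\Sigma$ and has a Dirichlet Green function $G'$. Suppose that $\eta=\|G'-G\|_{L^2(\Sigma)\to L^2(\Sigma)}$ is small. Then there is a real symmetric kernel $Y$, compactly supported in $\Sigma\times\Sigma$, with $\|Y\|_{C^9}\le C\eta$, such that $\mathcal P+Y$ and $\mathcal P'$ have the same Cauchy data on $\partial\Omega$. The kernel depends continuously on $\mathcal P$ and $G'-G$. The constants depend only on $\Omega$, on ellipticity, on the norm of $G$ and on the $C^{20}$ norms of the coefficients of $\mathcal P$.
\end{lemma}

\begin{proof}
On $\Sigma\times\Sigma$ the kernel $\mathcal D=G'-G$ is symmetric and solves $\mathcal P\mathcal D=0$ in each variable. It vanishes when either variable lies on $\partial\Omega$. By interior estimates, its $C^{11}$ norm on compact subsets is at most $C\eta$.

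Let $\chi$ equal one near $\partial\Omega$ and vanish near $\Omega\setminus\Sigma$. The kernel $Z=\mathcal P_x\mathcal P_y(\chi(x)\chi(y)\mathcal D)$ is compactly supported in $\Sigma\times\Sigma$. It satisfies $\|Z\|_{C^9}\le C\eta$ and $GZG=\chi\mathcal D\chi$. Put
\[
Y=-Z(1+GZ)^{-1}=-Z+Z(1+GZ)^{-1}GZ .
\]
This kernel has the stated support, symmetry, bound and continuity. Since $1+YG=(1+ZG)^{-1}$, we have $(\mathcal P+Y)(G+GZG)=1$. Thus the Green function of $\mathcal P+Y$ is $G+\chi\mathcal D\chi$, which equals $G'$ when both variables are near $\partial\Omega$.

If $f$ is supported near $\partial\Omega$, the solution with the boundary values of $f$ is obtained by subtracting from $f$ the Green operator applied to $\mathcal Pf$. The two solutions therefore coincide near $\partial\Omega$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHH}
S.~Albeverio, F.~Gesztesy, R.~H{\o}egh-Krohn, and H.~Holden.
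\newblock {\em Solvable Models in Quantum Mechanics}.
\newblock Springer, New York, 1988.

\bibitem{ALP}
K.~Astala, M.~Lassas, and L.~P\"aiv\"arinta.
\newblock Calder\'on's inverse problem for anisotropic conductivity in the plane.
\newblock {\em Comm. Partial Differential Equations}, 30:207--224, 2005.

\bibitem{Bukhgeim}
A.~L. Bukhgeim.
\newblock Recovering a potential from Cauchy data in the two-dimensional case.
\newblock {\em J. Inverse Ill-Posed Probl.}, 16:19--33, 2008.

\bibitem{CK}
D.~Colton and R.~Kress.
\newblock {\em Inverse Acoustic and Electromagnetic Scattering Theory}.
\newblock Springer, Cham, fourth edition, 2019.

\bibitem{GL}
E.~Gemida and M.~Lim.
\newblock Cloaking laminate design based on GPT-vanishing structures.
\newblock arXiv:2601.17932, 2026.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
\newblock {\em Elliptic Partial Differential Equations of Second Order}.
\newblock Springer, Berlin, second edition, 1983.

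\bibitem{GKLU}
A.~Greenleaf, Y.~Kurylev, M.~Lassas, and G.~Uhlmann.
\newblock Approximate quantum and acoustic cloaking.
\newblock {\em J. Spectr. Theory}, 1:27--80, 2011.

\bibitem{GN}
P.~G. Grinevich and R.~G. Novikov.
\newblock Transparent potentials at fixed energy in dimension two. Fixed-energy dispersion relations for the fast decaying potentials.
\newblock {\em Comm. Math. Phys.}, 174:409--446, 1995.

\bibitem{Gylys}
F.~Gylys-Colwell.
\newblock An inverse problem for the Helmholtz equation.
\newblock {\em Inverse Problems}, 12:139--156, 1996.

\bibitem{LM}
F.~Loran and A.~Mostafazadeh.
\newblock Perfect broadband invisibility in isotropic media with gain and loss.
\newblock arXiv:1705.00500, 2017.

\bibitem{Manakov}
S.~V. Manakov.
\newblock The method of the inverse scattering problem, and two-dimensional evolution equations.
\newblock {\em Uspekhi Mat. Nauk}, 31(5):245--246, 1976.

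\bibitem{MS}
A.~Marino and S.~Spagnolo.
\newblock Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$.
\newblock {\em Ann. Scuola Norm. Sup. Pisa}, 23:657--673, 1969.

\bibitem{Nachman}
A.~I. Nachman.
\newblock Global uniqueness for a two-dimensional inverse boundary value problem.
\newblock {\em Ann. of Math. (2)}, 143:71--96, 1996.

\bibitem{Nash}
J.~Nash.
\newblock $C^1$ isometric imbeddings.
\newblock {\em Ann. of Math. (2)}, 60:383--396, 1954.

\bibitem{Newton}
R.~G. Newton.
\newblock Construction of potentials from the phase shifts at fixed energy.
\newblock {\em J. Math. Phys.}, 3:75--82, 1962.

\bibitem{Novikov}
R.~G. Novikov.
\newblock The inverse scattering problem on a fixed energy level for the two-dimensional Schr\"odinger operator.
\newblock {\em J. Funct. Anal.}, 103:409--463, 1992.

\bibitem{Sabatier}
P.~C. Sabatier.
\newblock Asymptotic properties of the potentials in the inverse-scattering problem at fixed energy.
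\newblock {\em J. Math. Phys.}, 7:1515--1531, 1966.

\bibitem{Sylvester}
J.~Sylvester.
\newblock An anisotropic inverse boundary value problem.
\newblock {\em Comm. Pure Appl. Math.}, 43:201--232, 1990.

\bibitem{Tartar}
L.~Tartar.
\newblock {\em The General Theory of Homogenization}.
\newblock Springer, Berlin, 2009.

\bibitem{Zhou}
Z.~Zhou.
\newblock On the recovery of two function-valued coefficients in the Helmholtz equation for inverse scattering problems via neural networks.
\newblock arXiv:2410.01041, 2024.

\end{thebibliography}
\end{document}
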